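\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}

\title{What Any Private Release Can Prove:\\ Optimal Reusable Bounds for Ranker Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One release of differentially private item counts bounds the performance difference of every pair of recommenders at once, but in recent experiments it seldom separated two personalized recommenders. We ask how much a different release could achieve under the same guarantee. For independent users, we determine the best interval endpoints over all $\epsilon$-differentially private releases, up to $O(n^{-1/2})$ for $n$ unlinked users and any catalog size. Each endpoint is the value of a transportation problem for a single user, optimized over a randomized label. Such labels and one noisy sum attain it, and approximate privacy with vanishing $\delta$ does not improve it. We also compute the worst case over cohorts for NDCG and Recall. For Hit@1, with hit rates $a$ and $b$, the best interval that can be guaranteed is $[-1+(1-b)\tanh(\epsilon/4),\,1-(1-a)\tanh(\epsilon/4)]$. For Recall@$k$, no release with $\epsilon\le\ln k$ guarantees anything narrower than $[-1,1]$. Finally, we show that hits on sufficiently rare items cannot be proven, and we characterize when the plain item histogram is already optimal.
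\end{abstract}

\section{Introduction}

An evaluator knows what two recommenders would show to each user, a merchant knows what each user bought, and the two records may not be joined. Xu, Wang, and Zhou~\cite{xwz} showed that noisy item counts from the merchant still support a comparison. The counts define a set of possible purchase assignments, and optimizing over this set bounds the difference between the recommenders. With probability $1-\alpha$ the set contains the truth, and then all such bounds hold together, including those for recommenders built later.

Their private releases settled many comparisons against a popularity ranker and almost none between personalized rankers. Splitting users into segments widened the private intervals, while merging unpopular items narrowed them. These observations concern particular histograms. They leave open whether the undecided comparisons call for a better design or lie beyond every design.

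Known lower bounds do not resolve this. Reconstruction attacks~\cite{dn} show that a private release answers \emph{some} query poorly, but that query need not be a comparison anyone wants. For a random query, the inner-product bound of McGregor et al.~\cite{mcgregor} gives an error of about $n^{-1/2}$, which vanishes in a large cohort. Exact optimality results for randomized response~\cite{kov,kovmulti} assume that no party sees all the data, whereas the merchant does.

Our starting point is that privacy leaves each purchase uncertain even when all the others are known. One can therefore visit the users in turn and redraw each purchase in favor of one recommender, while keeping the whole assignment as plausible as the true one. The gains from these steps add up, and a simple release concedes no more than their sum.

We prove three things.
\begin{itemize}
\item The best endpoint that any private release can give for a ranker pair is the value of a one-user linear program. The impossibility bound holds with high probability, allows slates to depend on purchases, covers $(\epsilon,\delta)$-privacy, and has constants free of the catalog size (Theorem~\ref{thm:converse}).
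\item Randomized labels and one noisy sum attain this value (Theorem~\ref{thm:attain}). For a fixed catalog and identically distributed users, so does the segment procedure of~\cite{xwz}, provided that users are assigned to segments by randomized response on their purchases.
\item The worst case over cohorts has an explicit formula for NDCG and Recall, attained by a release that needs no model of the cohort (Theorem~\ref{thm:formula}). We also identify hits that no release can prove and cohorts in which a single histogram suffices (Section~\ref{sec:results}).
\end{itemize}

\section{Setting and a Two-Item Example}

\subsection{A two-item example}

Take a large cohort in which each user buys item 1 or item 2 with equal probability. Ranker $A$ shows the purchased item with probability $0.9$, and $B$ shows whichever item $A$ does not. The Hit@1 difference is $0.8$. Exact item counts prove nothing: half of the users bought each item and $A$ shows each item to half of them, so $A$ could be always right or always wrong.

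Now let the merchant label each user with the purchased item, flipped with probability $0.2$, and report counts for each label. The labels cost $\epsilon=\ln4$, and nearly exact shares cost almost nothing more. Among users labeled 1, a share $0.8$ bought item 1 and $A$ shows it to a share $0.74$. Its hit rate is therefore between $0.54$ and $0.94$, and the other label is symmetric. The difference lies in $[0.08,0.88]$, which proves that $A$ is better.

For general $\epsilon$ this lower endpoint is $1.8\tanh(\epsilon/2)-1$, which is positive when $\epsilon>\ln3.5$. Section~\ref{sec:method} shows that no release of any kind has a lower threshold.

\subsection{Formal setting}

There are $n$ unlinked users and $m$ items. User $i$ has one outcome $x_i$ in a candidate set $C_i$, and $\cX=\prod_iC_i$. Rankers $A$ and $B$ give each user a slate of $k$ distinct candidates. Ranks have weights $1=w(1)\ge\dots\ge w(k)>w(k+1)=0$, which covers NDCG@$k$ and Recall@$k$. As in~\cite{xwz}, $q_i(j)\in[-1,1]$ is the weight of item $j$ on the user's $A$ slate minus its weight on the $B$ slate, and
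\[
D(x,q)=\frac1n\sum_{i=1}^nq_i(x_i).
\]
Linked users contribute a known sum $\Lambda$, so $A$ is better on the full cohort when $\Lambda+nD>0$.

\textbf{Release.} The merchant draws an output $Y$ with probabilities $M(y\mid x)$. For continuous outputs, read densities and integrals. The release is $(\epsilon,\delta)$-private~\cite{dr} if
\begin{equation}
\sum_y\bigl(M(y\mid x)-e^\epsilon M(y\mid x')\bigr)_+\le\delta
\label{eq:dp}
\end{equation}
whenever $x$ and $x'$ differ in one outcome. It is $\epsilon$-private if $\delta=0$.

\textbf{Certificate.} A \emph{certificate} maps each output to a nonempty set $S(y)\subseteq\cX$ such that $\Pr(x\in S(Y))\ge1-\alpha$ for every true outcome vector $x$. Its endpoints for a ranker pair are
\[
L=\min_{z\in S(Y)}D(z,q),\qquad U=\max_{z\in S(Y)}D(z,q).
\]
The confidence box of~\cite{xwz} is an example. The definition loses nothing. Given any intervals that hold simultaneously for all ranker pairs, let $S(y)$ consist of the vectors for which all of them are correct, or let $S(y)=\cX$ if there are none. Whenever those intervals are all correct, each contains the corresponding $[L,U]$.

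\textbf{Cohort model.} Coverage is required for every $x$. A model enters only when we measure how tight the endpoints are. Let $X_i$ be the outcome of user $i$ and $Q_i$ the vector of contributions. The pairs $(X_i,Q_i)$ are independent with arbitrary laws $P_i$, under which every candidate has positive probability. The law $P_i$ is conditional on what the merchant knows apart from the outcome, such as a history or a segment. The release and the certificate may be tailored to $P_1,\dots,P_n$. The merchant does not see the realized slates, so $Y$ is independent of $Q$ given $X$.

\section{Optimal Bounds from Private Releases}
\label{sec:method}

We first define a value for a single user. We then show that no release improves on the average of these values, and we give a release that reaches it. Statements about $U$ transfer to $L$ by exchanging the rankers.

\subsection{A transportation problem for one user}

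Fix one user and omit the index. For a function $f$ on $C$, write $\|f\|=\E|f(X)|$ and $\langle f,h\rangle=\E[f(X)h(X)]$. For $f\ge0$, define
\begin{equation}
\begin{aligned}
F(f)&=\min_{g:C\to\mathbb R}\langle f,\psi_g\rangle,\\
\psi_g(j)&=g(j)+\E\Bigl[\max_{j'}\bigl(Q(j')-g(j')\bigr)\Bigm|X=j\Bigr].
\end{aligned}
\label{eq:F}
\end{equation}
This is the dual of a transportation problem. Reweight the law of $(X,Q)$ by $f(X)/\|f\|$. By linear programming duality, $F(f)/\|f\|$ is the largest mean of $Q(X')$ over all couplings of the reweighted $Q$ with an item $X'$ distributed as the reweighted $X$.

We may restrict $g$ to $[0,2]$. Subtracting $\min g$ changes nothing, and then truncating at 2 leaves the inner maximum unchanged and does not increase $g$. For such $g$ we have $-1\le\psi_g\le3$. As a minimum of linear functions, $F$ is positively homogeneous and superadditive.

Let $\cK_\epsilon$ be the cone of functions $f\ge0$ with $\max f\le e^\epsilon\min f$. An \emph{$\epsilon$-label} is a finite family $K_y\in\cK_\epsilon$ with $\sum_yK_y=1$. A user who bought $j$ receives the value $y$ with probability $K_y(j)$. Put
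\begin{equation}
u(\epsilon)=\min_{\epsilon\text{-labels }K}\ \sum_yF(K_y),
\label{eq:u}
\end{equation}
and let $-\ell(\epsilon)$ be the same quantity for $-Q$.

The cone $\cK_\epsilon$ is generated by the vertices $e_T=1+(e^\epsilon-1)\mathbf 1_T$, $T\subseteq C$, of the cube $[1,e^\epsilon]^C$. By superadditivity, splitting each $K_y$ into generators does not increase~\eqref{eq:u}. Hence
\begin{equation}
u(\epsilon)=\min\Bigl\{\sum_T\theta_TF(e_T):\theta\ge0,\ \sum_T\theta_Te_T=1\Bigr\}.
\label{eq:lp}
\end{equation}
This is an instance of the staircase program of Kairouz et al.~\cite{kov}. A basic optimal solution uses at most $|C|$ label values. With two items the constant generators also split, into multiples of $e_{\{1\}}$ and $e_{\{2\}}$, so the label in our example is optimal.

The next two lemmas give a bounded dual solution and extend it to approximate privacy. They are the reason that the catalog size does not appear in our error terms.

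\begin{lemma}[Bounded prices]
\label{lem:prices}
There is $\lambda:C\to[-1,3]$ with $\E\lambda(X)=u(\epsilon)$ such that $\Delta(f)=F(f)-\langle f,\lambda\rangle$ is nonnegative on $\cK_\epsilon$. Moreover, $|\Delta(f)-\Delta(f')|\le4\|f-f'\|$ for all $f,f'\ge0$.
\end{lemma}
\begin{proof}
The function $F_0(f)=F(f)-\langle f,1\rangle$ is 2-Lipschitz in $\|\cdot\|$, because $|\psi_g-1|\le2$. We claim that
\begin{equation}
\min_{\theta\ge0}\ \sum_T\theta_TF_0(e_T)+2\Bigl\|1-\sum_T\theta_Te_T\Bigr\|=u(\epsilon)-1.
\label{eq:penalty}
\end{equation}
A solution of~\eqref{eq:lp} shows that the left side is at most the right. Conversely, fix $\theta\ge0$ and let $f_T=\theta_Te_T$ and $\tau=\sum_T\theta_T$. We repair $(f_T)$ into an $\epsilon$-label $(K_T)$.

If $\tau\le1\le e^\epsilon\tau$, then for each $j$ move the values $f_T(j)$ in a common direction, within $[\theta_T,e^\epsilon\theta_T]$, until they sum to one. Otherwise take the constants $K_T=\theta_T/\tau$, or any label if $\tau=0$. These satisfy $K_T\le f_T$ when $\tau>1$ and $K_T\ge f_T$ when $e^\epsilon\tau<1$. In every case the changes at a given $j$ have one sign, so $\sum_T\|K_T-f_T\|=\|1-\sum_Tf_T\|$. The objective in~\eqref{eq:penalty} is thus at least $\sum_TF_0(K_T)\ge u(\epsilon)-1$.

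The dual of~\eqref{eq:penalty} maximizes $\E\lambda_0(X)$ subject to $|\lambda_0|\le2$ and $\langle e_T,\lambda_0\rangle\le F_0(e_T)$ for all $T$. Take $\lambda=\lambda_0+1$ for an optimal $\lambda_0$. Then $\Delta=F_0-\langle\cdot,\lambda_0\rangle$ is 4-Lipschitz. It is nonnegative on the generators, and therefore on the cone.
\end{proof}

\begin{lemma}[Nearly private labels]
\label{lem:approx}
Let $\kappa\ge0$ and $0<\eta\le1/2$. Suppose that functions $f_y\ge0$ satisfy $\sum_y(f_y(j)-e^{\epsilon+\kappa}f_y(j'))_+\le\delta$ for all $j,j'$. Then
\[
\sum_y\Delta(f_y)\ge-4(\kappa+2\eta)\sum_y\|f_y\|-\frac{4\delta}{\eta}.
\]
In particular, $u(\epsilon+\kappa)\ge u(\epsilon)-4\kappa$.
\end{lemma}
\begin{proof}
Fix $f=f_y$, and let $\tau$ be the least number with $\Pr(f(X)\le\tau)\ge\eta$. Clipping $f$ to $[\tau,e^\epsilon\tau]$ gives a member of $\cK_\epsilon$. Since $\Pr(f(X)<\tau)\le\eta$, we have $\|f\|\ge\tau/2$, and clipping from below moves $f$ by at most $\eta\tau\le2\eta\|f\|$. For clipping from above,
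\[
(f-e^\epsilon\tau)_+\le\kappa f+(f-e^{\epsilon+\kappa}\tau)_+.
\]
If $\tilde X$ is an independent copy of $X$, then $f(\tilde X)\le\tau$ with probability at least $\eta$, so
\[
\eta\,\|(f-e^{\epsilon+\kappa}\tau)_+\|\le\E\bigl(f(X)-e^{\epsilon+\kappa}f(\tilde X)\bigr)_+.
\]
The right side sums over $y$ to at most $\delta$. Lemma~\ref{lem:prices} now gives the first claim. For the second, apply it to an optimal $(\epsilon+\kappa)$-label with $\delta=0$ and let $\eta\to0$.
\end{proof}

\subsection{A limit on every release}

Restore the index $i$, and let $\bar u$ and $\bar\ell$ be the averages of $u_i(\epsilon)$ and $\ell_i(\epsilon)$. For nonempty $S\subseteq\cX$, write $U_S(q)=\max_{z\in S}D(z,q)$, and let $\dist(x,S)$ be the Hamming distance to $S$. The following lemma is the dual form of the redrawing argument in the introduction.

\begin{lemma}[One pass over the users]
\label{lem:sweep}
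For every nonempty $S\subseteq\cX$ and every $G:\cX\to[0,\infty)$,
\begin{multline*}
\E\bigl[G(X)\bigl(nU_S(Q)+2\dist(X,S)\bigr)\bigr]\\
\ge\sum_{i=1}^n\E\,F_i\bigl(G(\cdot,X_{-i})\bigr),
\end{multline*}
where $G(\cdot,X_{-i})$ is $G$ as a function of its $i$th coordinate.
\end{lemma}
\begin{proof}
For $0\le i\le n$, let
\[
Z_i=\max_{z_1,\dots,z_i}\Bigl\{\sum_{r\le i}Q_r(z_r)-2\dist\bigl((z_{\le i},X_{>i}),S\bigr)\Bigr\}.
\]
Then $Z_0=-2\dist(X,S)$. Also $Z_n=nU_S(Q)$, because moving $z$ to a nearest point of $S$ loses at most 2 per changed coordinate. Fix $i\ge1$ and define $g$ on $C_i$ by
\[
-g(j)=\max_{z_{<i}}\Bigl\{\sum_{r<i}Q_r(z_r)-2\dist\bigl((z_{<i},j,X_{>i}),S\bigr)\Bigr\}.
\]
The function $g$ depends only on users other than $i$, and
\[
Z_i-Z_{i-1}=g(X_i)+\max_j\bigl(Q_i(j)-g(j)\bigr).
\]
Condition on those other users and put $f=G(\cdot,X_{-i})$. By independence, the conditional mean of $G(X)(Z_i-Z_{i-1})$ is $\langle f,\psi_g\rangle\ge F_i(f)$. Take expectations and sum over $i$.
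\end{proof}

\begin{theorem}[No release does better]
\label{thm:converse}
For every $(\epsilon,\delta)$-private release, every certificate, and every $t>0$,
\begin{equation}
\Pr\bigl(X\in S(Y),\ U\le\bar u-t\bigr)\le3e^{-nt^2/800}+\frac{800\,\delta}{t^2}.
\label{eq:converse}
\end{equation}
If $\delta=0$, then also $\E U\ge\bar u-2\alpha$ for every $n$.
\end{theorem}
\begin{proof}
Take $\lambda_i$ and $\Delta_i$ from Lemma~\ref{lem:prices}, and define
\begin{align*}
\Phi(x,y)&=\E\bigl[nU_{S(y)}(Q)\mid X=x\bigr],\\
\Psi(x,y)&=\Phi(x,y)+2\dist(x,S(y))-\textstyle\sum_i\lambda_i(x_i).
\end{align*}
For any weight $v(x,y)\in[0,1]$, put $G_y(x)=M(y\mid x)v(x,y)$. Applying Lemma~\ref{lem:sweep} to $G_y$ and $S(y)$ and summing over $y$ gives
\begin{equation}
\E[v\Psi]\ge\sum_i\E\sum_y\Delta_i\bigl(G_y(\cdot,X_{-i})\bigr),
\label{eq:weighted}
\end{equation}
where $v$ and $\Psi$ are evaluated at $(X,Y)$. If $\delta=0$ and $v=1$, every argument of $\Delta_i$ lies in $\cK_\epsilon$, so $\E\Psi\ge0$. Since $\E\dist(X,S(Y))\le\alpha n$, this proves $\E U\ge\bar u-2\alpha$.

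For~\eqref{eq:converse} we may assume $t\le2$, since $\bar u\le1$ and $U\ge-1$. We choose a weight that favors small values of $\Psi$ and costs little privacy. Let $\kappa=t/20$, $\eta=t/40$, and
\[
v=\exp\Bigl(-\frac\kappa8\Bigl(\Psi+\frac{4nt}5\Bigr)_+\Bigr),\qquad\omega=\E v.
\]
Changing $x_i$ affects only the conditional law of $Q_i$, and changing $Q_i$ moves $nU_{S(y)}$ by at most 2. So $\Phi$ changes by at most 2, $\Psi$ by at most $2+2+4=8$, and $v$ by a factor of at most $e^\kappa$. For neighbors $x,x'$ it follows that
\[
\bigl(G_y(x)-e^{\epsilon+\kappa}G_y(x')\bigr)_+\le\bigl(M(y\mid x)-e^\epsilon M(y\mid x')\bigr)_+.
\]
By~\eqref{eq:dp}, Lemma~\ref{lem:approx} applies to each inner sum of~\eqref{eq:weighted}. Since $\E\sum_y\|G_y(\cdot,X_{-i})\|=\omega$, we obtain
\[
\E[v\Psi]\ge-\frac{2nt}5\,\omega-\frac{160\,n\delta}t.
\]
On the other hand, $\Psi\le-4nt/5+(160/t)\ln(1/v)$ by the definition of $v$. Jensen's inequality for the concave function $v\ln(1/v)$ gives
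\[
\E[v\Psi]\le-\frac{4nt}5\,\omega+\frac{160}t\,\omega\ln\frac1\omega.
\]
Together these bounds say that
\[
\frac{t^2}{400}\le\frac\delta\omega+\frac1n\ln\frac1\omega.
\]
One of the two terms is at least $t^2/800$. As $v=1$ when $\Psi\le-4nt/5$,
\begin{equation}
\Pr\Bigl(\Psi\le-\frac{4nt}5\Bigr)\le\omega\le e^{-nt^2/800}+\frac{800\,\delta}{t^2}.
\label{eq:psi}
\end{equation}

On the event $X\in S(Y)$,
\[
n(U-\bar u)=\Psi+(nU-\Phi)+\Bigl(\sum_i\lambda_i(X_i)-n\bar u\Bigr).
\]
We use the bounded differences inequality~\cite{mcdiarmid}: a function of $n$ independent variables, each of which can change it by at most $c$, deviates from its mean by $r$ or more in a given direction with probability at most $\exp(-2r^2/(nc^2))$. It applies to the second term with $c=2$, because the $Q_i$ are independent given $(X,Y)$, and to the third with $c=4$. Each is therefore at most $-nt/10$ with probability at most $e^{-nt^2/800}$. A union bound with~\eqref{eq:psi} completes the proof.
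\end{proof}

The bound~\eqref{eq:converse} does not involve $\alpha$. A lower confidence level can buy a smaller endpoint only on draws where the certificate misses the truth, apart from the stated exceptional probability.

\subsection{A release that attains the limit}

\begin{theorem}[Labels and one noisy sum]
\label{thm:attain}
For $0<\kappa\le\epsilon$ there are an $\epsilon$-private release and a certificate such that, for every $\beta\in(0,1)$, with probability at least $1-2\beta$,
\[
U\le\bar u+4\kappa+\sqrt{\frac{8\ln(1/\beta)}n}+\frac2{\kappa n}\ln\frac1{\alpha\beta}.
\]
With $\kappa=n^{-1/2}$ and fixed $\epsilon,\alpha,\beta$, the excess over $\bar u$ is $O(n^{-1/2})$.
\end{theorem}
\begin{proof}
Let $K^i$ be an optimal $(\epsilon-\kappa)$-label for user $i$, and let $g_{i,y}:C_i\to[0,2]$ attain $F_i(K^i_y)$. Publish independent labels $Y_i$ drawn from these families. Define $R(z)=\sum_ig_{i,Y_i}(z_i)$ and publish $\hat R=R(X)+\mathrm{Laplace}(2/\kappa)$. Given the labels, $R$ has sensitivity 2, so the release is $\epsilon$-private by composition~\cite{dr}.

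Let $S$ consist of a minimizer of $R$ and all $z$ with $R(z)\le\hat R+(2/\kappa)\ln(1/\alpha)$. The Laplace tail gives coverage $1-\alpha$ for every outcome vector. It also shows that, with probability at least $1-\beta$, every $z\in S$ satisfies
\begin{align*}
nD(z,Q)&\le R(z)+\sum_i\max_j\bigl(Q_i(j)-g_{i,Y_i}(j)\bigr)\\
&\le\sum_iV_i+\frac2\kappa\ln\frac1{\alpha\beta},
\end{align*}
where $V_i=g_{i,Y_i}(X_i)+\max_j(Q_i(j)-g_{i,Y_i}(j))$. The $V_i$ are independent and lie in $[-1,3]$. Their means are $u_i(\epsilon-\kappa)\le u_i(\epsilon)+4\kappa$ by Lemma~\ref{lem:approx}. The bounded differences inequality with $c=4$ gives the claim.
\end{proof}

The two theorems locate the threshold for a decision as $n\to\infty$. If $\Lambda/n+\bar\ell$ stays above a positive constant, some $\epsilon$-private release proves that $A$ is better with probability tending to one. If it stays below a negative constant, every $(\epsilon,o(1))$-private release does so with probability at most $\alpha+o(1)$. The merchant need not know who is linked, because it can label and sum over everyone and let the evaluator subtract the linked terms.

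\textbf{Segment counts.} Suppose the users share one law and $m$ is fixed. Then one label with at most $m$ values serves all users, and $R(z)=\sum_{y,j}g_y(j)c_{yj}(z)$, where $c_{yj}(z)$ counts users with label $y$ and item $j$. In place of $\hat R$, release the Laplace histogram of~\cite{xwz} with budget $\kappa$, using the labels as segments. When its confidence box covers the true counts, every $z$ in the box has
\[
R(z)-R(X)\le\frac{8m^2}{\kappa}\ln\frac{m^2}{\alpha}.
\]
The proof above, with $\kappa=n^{-1/2}$, then shows that their transportation bound also attains $u(\epsilon)$ in the limit.

Without labels, exact cohort-level counts give the minimum in~\eqref{eq:F} for $f=1$ and the empirical law. By the law of large numbers, uniformly over $g\in[0,2]^C$, this tends to $F(1)=u(0)$. The Laplace histogram has the same limit.

\section{Results for Ranking Metrics}
\label{sec:results}

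We use the characterization to answer three questions. \emph{Q1:} Which endpoints can be guaranteed in every cohort? \emph{Q2:} Can a private release prove that a recommendation was a hit? \emph{Q3:} When is one item histogram enough?

\subsection{Q1: The best guarantee over all cohorts}

Let $a_p$ be the Recall@$p$ of $A$ on the unlinked users, and call $a=(a_1,\dots,a_k)$ its recall curve. Define $b$ likewise for $B$. With $d_p=w(p)-w(p+1)$, the score of $A$ is $s(a)=\sum_pd_pa_p$. For $\pi\in[0,1]$, put
\begin{align*}
\rho&=\frac{1-\pi}{1-\pi+\pi e^\epsilon},\\
\phi_p&=(1-\pi)^{p-1}\bigl((1-a_p)(1-\pi)+a_p\rho\bigr),\\
H(\pi,a)&=\sum_{p=1}^kd_p\min(1,\,1-\phi_p+\rho),
\end{align*}
and let $H^*(a)=\min_\pi H(\pi,a)$.

The \emph{list release} publishes a set of candidates for each user. It includes the purchased item with probability $1-\rho$ and each other candidate with probability $\pi$, all independently. This is the unary encoding of~\cite{rappor,wang}.

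The \emph{uniform cohort} will be the worst case. Every item is a candidate, and each user receives a uniformly random pair of disjoint slates. Independently, the outcome is placed at a rank of $A$, at a rank of $B$, or off both slates, according to curves $a$ and $b$ with $a_k+b_k\le1$. In the last case it is uniform on the remaining items.

\begin{theorem}[Worst-case endpoints]
\label{thm:formula}
(i) For $0<\pi<1$ the list release is $\epsilon$-private. It has a certificate such that, for any fixed outcomes and any fixed rankers with recall curves $a$ and $b$, with probability at least $1-2\alpha$,
\[
-H(\pi,b)-\xi\le L\le U\le H(\pi,a)+\xi,
\]
where $\xi=\sqrt{2\ln(2k/\alpha)/n}$.

(ii) In the uniform cohort, $u(\epsilon)\to H^*(a)$ and $\ell(\epsilon)\to-H^*(b)$ as $m\to\infty$.
\end{theorem}
\begin{proof}
(i) Changing one outcome changes the probability of a list by a factor of at most $(1-\rho)(1-\pi)/(\rho\pi)=e^\epsilon$. Let $S$ contain the vectors $z$ for which at most $n(\rho+\xi/2)$ users have $z_i$ outside their list, and let $S=\cX$ if there are none. By bounded differences, the truth meets this condition with probability at least $1-\alpha$.

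The expected share of users whose list meets the top $p$ of their $A$ slate is $1-\phi_p$. With probability at least $1-\alpha$, none of these $k$ shares, nor the $k$ shares for $B$, exceeds its mean by more than $\xi/2$. On both events, any $z\in S$ places at most a share $\min(1,1-\phi_p+\rho+\xi)$ of the outcomes in the top $p$ of $A$. Multiply by $d_p$, sum over $p$, and drop the score of $B$ to bound $U$. The bound on $L$ is symmetric.

(ii) A feasible point of~\eqref{eq:lp} has $\sum_T\theta_T\|e_T\|=1$. Suitable equal weights on all sets of one size are feasible, and by symmetry $F(e_T)$ depends only on $|T|$. Hence $u(\epsilon)=\min_TF(e_T)/\|e_T\|$.

Fix $T$ with $k<|T|<m-k$, let $\pi=|T|/m$, and reweight the law by $e_T(X)$. Then $\Pr(X\notin T)=\rho$, and $X$ is uniform within $T$ and within its complement. The position of $X$ is independent of its value, and the other slate entries are distinct items drawn uniformly from the remaining $m-1$. Let $N$ be the first rank of $A$ that holds an item of $T$, with $N=k+1$ if there is none. Comparing with sampling with replacement gives
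\[
\phi'_p:=\Pr(N>p)=\phi_p+O(k^2/m),
\]
uniformly in $T$. The top item of $A$ lies in $T$ with probability $1-\rho$ if it is the outcome. Otherwise the probability is $(|T|-1+\rho)/(m-1)$, which is at most $1-\rho$ because $\pi\le1-\rho$. Thus $\phi'_1\ge\rho$.

Choose an event $E$ of probability $\rho$ consisting of the largest values of $N$, breaking ties by an independent coin. Then $N>1$ on $E$. On $E$, let $X'$ be the top item of $A$. Off $E$, let $X'$ be the item at rank $N$ if $N\le k$, and otherwise a uniform item of $T$ that is not on $B$. We have $X'\notin T$ exactly on $E$, and the construction is invariant under permutations of the catalog that preserve $T$. So $X'$ has the law of $X$.

The item $X'$ is never on $B$, and it misses the top $p$ of $A$ with probability $(\phi'_p-\rho)_+$. No coupling misses less often, since a hit in the top $p$ when $N>p$ requires $X'\notin T$. Therefore
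\[
\frac{F(e_T)}{\|e_T\|}=\sum_pd_p\bigl(1-(\phi'_p-\rho)_+\bigr)=H(\pi,a)+O\Bigl(\frac{k^2}m\Bigr).
\]
Any other $T$ comes into the assumed size range by changing at most $k+1$ items, which moves $e_T$ by at most $e^\epsilon(k+1)/m$ in norm. Since $F$ is Lipschitz, $\|e_T\|\ge1$, and $H$ is continuous, the minimum over $T$ tends to $H^*(a)$.
\end{proof}

By Theorem~\ref{thm:converse} and part (ii), no $(\epsilon,o(1))$-private release can guarantee a limiting upper endpoint below $H^*(a)$ over all cohorts and catalogs. By part (i), lists guarantee $H^*(a)$.

\begin{corollary}[Explicit values]
\label{cor:explicit}
(i) For Hit@1,
\[
H^*(a)=1-(1-a_1)\tanh(\epsilon/4),
\]
and $\pi=\rho=1/(1+e^{\epsilon/2})$ is optimal for both endpoints and all hit rates.

(ii) For Recall@$k$, $H^*(a)=1$ exactly when $(1-a_k)(e^\epsilon-1)\le k-1$. In particular, this holds when $\epsilon\le\ln k$.

(iii) For any weights and $a_k<1$, as $\epsilon\to\infty$,
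\[
H^*(a)-s(a)\sim2e^{-\epsilon/2}\sqrt{(1-s(a))\textstyle\sum_pp\,d_p(1-a_p)}.
\]
\end{corollary}
\begin{proof}
(i) Here $\phi_1-\rho=(1-a_1)(1-\pi-\rho)$. With $r=\pi/(1-\pi)$,
\[
1-\pi-\rho=\frac{e^\epsilon-1}{1+e^\epsilon+r^{-1}+re^\epsilon}.
\]
This is largest at $r=e^{-\epsilon/2}$, where it equals $\tanh(\epsilon/4)$.

(ii) Let $c=(1-a_k)(e^\epsilon-1)$. Then
\[
\phi_k-\rho=\rho\bigl((1-\pi)^{k-1}(1+c\pi)-1\bigr).
\]
If $c\le k-1$, then $(1-\pi)^{k-1}(1+c\pi)\le e^{(c-k+1)\pi}\le1$. If $c>k-1$, this product exceeds 1 for small $\pi>0$.

(iii) The quantity $1-\phi_p+\rho-a_p$ equals
\[
(1-a_p)\bigl(1-(1-\pi)^p\bigr)+\rho\bigl(1-a_p(1-\pi)^{p-1}\bigr),
\]
which lies between $(1-a_p)(\pi+\rho)$ and $p\pi+\rho$. Taking $\pi=\rho$ shows that $H^*(a)\to s(a)$, so the optimal $\pi$ and $\rho$ tend to zero. In that range the displayed quantity is $(1+o(1))(1-a_p)(p\pi+\rho)$, and $\pi\rho\sim e^{-\epsilon}$. It remains to minimize $\pi\sum_pp\,d_p(1-a_p)+\rho(1-s(a))$ for a given product $\pi\rho$, which the inequality of arithmetic and geometric means does.
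\end{proof}

Table~\ref{tab:values} gives some values. For NDCG@10 with small recalls, the leading term in (iii) is about $4.26\,e^{-\epsilon/2}$, which falls to $0.02$ only at $\epsilon\approx10.7$. A larger cohort does not reduce it.

\begin{table}[t]
\caption{Best guaranteed upper endpoint $H^*(a)$ as $a\to0$. In the uniform cohort, exact cohort-level counts give 1 in the limit.}
\label{tab:values}
\centering
\begin{tabular}{lrrrr}
\toprule
Metric & $\epsilon=1$ & $\epsilon=2$ & $\epsilon=4$ & $\epsilon=8$\\
\midrule
Hit@1 & 0.76 & 0.54 & 0.24 & 0.04\\
Recall@10 & 1 & 1 & 0.63 & 0.11\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Q2: Hits that cannot be proven}

As $\epsilon$ grows, the large-catalog interval of Theorem~\ref{thm:formula} approaches $[-s(b),s(a)]$, which still contains zero. The release limits how many hits a ranker could have, but it does not establish any. The same obstacle affects rare items in every cohort.

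\begin{proposition}[No credit for rare items]
\label{prop:credit}
Fix a user law and a set $C'\subseteq C$. Suppose that $\Pr(Q(j)>0)\le\gamma$ for each $j\in C'$, and that $\Pr(X\in J)\le\gamma$ for each $J\subseteq C'$ with $|J|\le k$. Let $E=\{X\in C',\,Q(X)\ge0\}$. If $(e^\epsilon+2)\gamma\le\Pr(E)$, then
\[
\ell(\epsilon)\le\E\,Q(X)-\E\bigl[Q(X)_+\mathbf 1\{X\in C'\}\bigr].
\]
\end{proposition}
\begin{proof}
Fix $f\in\cK_\epsilon$, let $\mu$ be the law weighted by $f(X)$, and let $J_Q=\{j:Q(j)>0\}$, so that $|J_Q|\le k$. Keep $X'=X$ off $E$. On $E$, we redistribute the outcomes so that $X'\notin J_Q$. By the max-flow min-cut theorem, this is possible if $\mu(E,\,X\in J)\le\mu(E,\,J\not\subseteq J_Q)$ for every nonempty $J\subseteq C'$. After removing the common part, the condition reads
\[
\mu(E,\,X\in J,\,J\subseteq J_Q)\le\mu(E,\,X\notin J,\,J\not\subseteq J_Q).
\]
The left side is zero if $|J|>k$. Otherwise it is at most $\gamma\max f\le\gamma e^\epsilon\min f$, and the right side is at least $(\Pr(E)-2\gamma)\min f$. So the coupling exists, and its weighted value is at most $\E[f(X)Q(X)\mathbf 1_{E^c}]$. Summing over the members $f=K_y$ of any $\epsilon$-label proves the claim.
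\end{proof}

In the uniform cohort, take $C'=C$ and $\gamma=k/m$. Then $\ell(\epsilon)\le-s(b)$ whenever $e^\epsilon\le(1-b_k)m/k-2$. For $m=10{,}000$, $k=10$, and $b_k\le0.1$, this covers every $\epsilon\le6.8$. Suppose that a share $r$ of the full cohort is linked and has the same scores. A proof that $A$ is better then requires $r(s(a)-s(b))\ge(1-r)s(b)$ in the limit, that is, $s(a)\ge s(b)/r$. At 90\% linkage, no such release can prove a relative improvement of 11\% or less.

\subsection{Q3: When one histogram is enough}

For identically distributed users and a fixed catalog, the cohort-level histogram reaches $u(0)$. Its upper endpoint is therefore optimal in the limit exactly when $u(\epsilon)=u(0)$. This can be tested with two segments.

\begin{proposition}[Optimality of the histogram]
\label{prop:histogram}
The following are equivalent: (i) $u(\epsilon)=u(0)$; (ii) no two-valued label $(e_T,e_{C\setminus T})/(1+e^\epsilon)$ gives a sum below $u(0)$ in~\eqref{eq:u}; (iii) $F$ is linear on $\cK_\epsilon$.
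\end{proposition}
\begin{proof}
The definition~\eqref{eq:u} shows that (iii) implies (i) and that (i) implies (ii). Assume (ii), and let $g$ attain $F(1)$. We have $F(e_T)\le\langle e_T,\psi_g\rangle$, and likewise for $C\setminus T$. The two right sides sum to $(1+e^\epsilon)u(0)$, so (ii) forces equality for every $T$. Superadditivity then gives $F(f)\ge\langle f,\psi_g\rangle$ on $\cK_\epsilon$, and the reverse inequality always holds.
\end{proof}

For an example under Hit@1, let $B$ show item $j_0$ to everyone. Let $A$ show the purchased item with probability $h$ and otherwise draw an item independently from a law $\nu$. Write $p_j=\Pr(X=j)$ and $r_j=p_jf(j)/\|f\|$. The maximal coupling of the outcome with the item shown by $A$ gives
\[
F(f)/\|f\|=h+(1-h)\sum_j\min(r_j,\nu_j)-r_{j_0}.
\]
On $\cK_\epsilon$ we have $e^{-\epsilon}\le r_j/p_j\le e^\epsilon$. If every ratio $\nu_j/p_j$ lies outside $(e^{-\epsilon},e^\epsilon)$, no minimum changes branch, and $F$ is linear. For a ranker whose exposure is this far from demand, no private release improves the histogram's upper endpoint.

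\section{Related Work}

\textbf{Bounds from unlinked data.} The comparison problem, its transportation formulation, and the simultaneous guarantee are due to Xu et al.~\cite{xwz}, who build on partial identification from separately observed marginals~\cite{cross}. They bound the gap between a Laplace histogram and the same histogram without noise. We optimize over all private releases, and the optimum can be tighter than exact cohort-level counts.

\textbf{Optimal private mechanisms.} Kairouz et al.~\cite{kov} reduce local privacy with a sublinear utility to staircase mechanisms, which gives~\eqref{eq:lp}. They also prove that randomized response is optimal among interactive protocols in which each party holds one bit~\cite{kovmulti}. That proof uses the product form of a transcript's likelihood, which a central release lacks. Schmutte and Yoder~\cite{schmutte} describe optimal central releases through posteriors on the whole database. Theorem~\ref{thm:converse} reduces our central problem to one user.

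\textbf{Lower bounds under privacy.} McGregor et al.~\cite{mcgregor} used the fact that each coordinate stays unpredictable given the release and the other coordinates. Steinke et al.~\cite{steinke} bound the number of coordinates that can be guessed correctly by comparison with randomized response. These results, like reconstruction bounds~\cite{dn}, concern estimates and guesses. Ours gives the exact limiting extent of a confidence set in the direction of a given ranker pair.

\textbf{Similarity identification.} The closest formula comes from identification via compressed data~\cite{ayz}. Ingber and Weissman~\cite{iw} determine how many bits are needed to certify that a sequence is far from an independent query. Their answer is an average transport distance given an auxiliary label, and they prove a strong converse. Equation~\eqref{eq:u} has that form, with privacy in place of mutual information. Our query also depends on the data, as useful recommendations must, so both marginals of the transport problem change with the label.

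\textbf{Proof techniques.} Coupling one coordinate at a time goes back to Marton~\cite{marton}. Guillin et al.~\cite{guillin} give a version that conditions on all other coordinates, for transport to a product measure. Lemma~\ref{lem:sweep} treats transport between a dependent vector and its own image under a memoryless channel. The exponential weight in Theorem~\ref{thm:converse} is in the spirit of Bassily et al.~\cite{bassily}, who spend a little extra privacy to turn an expectation bound into a tail bound.

\section{Discussion}

\textbf{The price of reuse.} Our limits concern the simultaneous guarantee of~\cite{xwz}. As in post-selection inference~\cite{kuchibhotla}, this is the same as validity under every rule for choosing a comparison after seeing the release. Comparisons fixed beforehand are much cheaper. If $Y_i$ is the list of user $i$, then
\[
\sum_jq_i(j)\,\frac{\mathbf 1\{j\in Y_i\}-\pi}{1-\rho-\pi}
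\]
is a bounded unbiased estimate of $q_i(x_i)$. For fixed $k$, $\epsilon$, $\pi$, and $\alpha$, any $N$ such comparisons can be estimated together within $O(\sqrt{\ln(2N)/n})$. The constant width found here is therefore the cost of unrestricted reuse.

\textbf{Choosing a release.} When unrestricted reuse is needed, a large cohort should spend almost all of its budget on labels and very little on aggregates. A misspecified model in Theorem~\ref{thm:attain} can loosen the interval but does not affect coverage. Lists need no model. Both designs send a private message about each user, which a particular release contract may forbid. Theorem~\ref{thm:converse} applies under such a contract as well.

\textbf{Scope.} The impossibility result assumes that users are independent given the merchant's side information. It optimizes the two endpoints separately, and their optimal labels can differ, although they agree in Corollary~\ref{cor:explicit}(i). The program~\eqref{eq:lp} has exponentially many variables, and we give no efficient algorithm for general laws. The constants in~\eqref{eq:converse} are not optimized, so the expectation bound is more informative at moderate $n$. All numerical values are evaluations of our formulas, and we have not estimated $u(\epsilon)$ for the cohorts of~\cite{xwz}.

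\section{Conclusion}

What a private release can prove about a ranker pair, while remaining valid for all pairs, is determined by a transportation problem for one user. Randomized labels reach this limit, and access to the whole cohort does not let the merchant pass it. Such labels can settle comparisons that exact cohort-level counts leave open. When recommendations and purchases are both spread over a large catalog, however, the best reusable interval stays wide at ordinary privacy levels, however many users there are.

\end{document}
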